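# Strong Transitivity Helps in Two-Sample Testing of Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations compare the same $d$ items in pairs, and we wish to know whether their winning probabilities agree. With $k\ge2$ comparisons per pair, Rastogi, Balakrishnan, Shah and Singh detect a normalized Frobenius distance $\epsilon$ once $\epsilon^2\gtrsim1/(kd)$. They prove this rate optimal under moderate stochastic transitivity (MST) and ask whether strong stochastic transitivity (SST) allows a better one. We show that it does. For every $k\ge5$ we give a test that succeeds under SST at $\epsilon^2=1/(d(\log d)^{1/35})$. For fixed $k$, the planted clique conjecture implies that no polynomial-time test does as well. When comparisons are sparse, the gain is polynomial and we determine the rate. With $N\le d/\log d$ comparisons of random pairs, the squared critical radius under SST is of order $\log(d/N)/\log d$. Thus a small fixed distance $\epsilon$ takes $d^{1-\Theta(\epsilon^2)}$ comparisons to detect, against $d^{1-o(1)}$ or more under MST.

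## 1 Introduction

Pairwise comparisons are collected from crowd workers, consumers, peer graders and sports leagues. When two populations compare the same items, a basic question is whether they do so with the same winning probabilities. Rastogi et al. (2022) formulated this as a minimax testing problem. Their main theorem gives a chi-square-type test that succeeds at squared distance of order $1/(kd)$, with no assumption on the probabilities.

They also asked what modeling assumptions can add. Weak and moderate transitivity do not improve the rate. Under SST their lower bound is of order $1/(kd^{3/2})$, and they left open whether any test beats $1/(kd)$. To our knowledge, no better upper bound has appeared since.

**Contributions.** Our results are summarized in Table 1.

- We improve the rate $1/(kd)$ under SST by a power of $\log d$, for every fixed $k\ge5$ (Theorem 1). This separates SST from MST.
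- We deduce a statistical–computational gap, conditional on planted clique (Proposition 4).
- The earlier guarantees require order $d^2$ comparisons. Under SST we give a near-linear-time test that needs fewer comparisons than there are items (Theorem 2).
- We prove that this second test is minimax optimal up to constants (Theorem 3).

| Design | Model | Rastogi et al. (2022) | This paper |
|---|---|---|---|
| Fixed $k\ge5$ | MST | $\Theta(1/d)$ | |
| Fixed $k\ge5$ | SST | $O(1/d)$ and $\Omega(d^{-3/2})$ | $O\big(1/(d(\log d)^{1/35})\big)$ |
| $N\le d/\log d$ | MST | | $\Theta(1)$ |
| $N\le d/\log d$ | SST | | $\Theta(\log(d/N)/\log d)$ |

*Table 1. Bounds on the squared critical radius.*

**Related literature.** Shah et al. (2017) studied estimation under SST. Sorting or grouping items by their Borda scores is a standard tool for that problem (Chatterjee and Mukherjee, 2019; Mao et al., 2020). Comparing scores alone does not give a consistent test, since distinct SST matrices can share them (Li et al., 2022). Makur and Singh (2024, 2025) consider a different question, goodness of fit to parametric models.

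We borrow several general techniques. Scanning a family of subspaces follows Baraud et al. (2003), and the gain of $\sqrt{\log d}$ in resolution is familiar from Gaussian deconvolution (Fan, 1991). Pairing polynomial approximation with moment matching goes back to Lepski et al. (1999). Kong and Valiant (2018) used that method to obtain sublinear sample sizes with an accuracy-dependent exponent in regression, and their work is the closest precedent for Theorems 2 and 3. Tree statistics are known to miss degree-preserving perturbations of a regular graphon (see Dan, 2026). Our lower bound uses a higher-degree, monotone version of this fact.

**Organization.** Section 2 sets up the problem. Section 3 states the results, Section 4 proves them, and Section 5 lists open questions.

## 2 Background and problem formulation

### 2.1 Problem statement

The populations are described by matrices $P,Q\in[0,1]^{d\times d}$ with $P_{ij}+P_{ji}=Q_{ij}+Q_{ji}=1$. Item $i$ beats item $j$ with probability $P_{ij}$ or $Q_{ij}$, independently across comparisons. We consider two designs.

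*Fixed design.* Each pair is compared $k$ times in each population. The matrices $X^t,Y^t$ record the outcomes of round $t\le k$. Their diagonal entries are $1/2$, so their means are $P$ and $Q$.

*Poisson design.* Each pair is compared an independent Poisson$(\mu)$ number of times in each population. The expected sample size is $N=\mu\binom d2$.

Write $D=P-Q$, and let $\|\cdot\|$ denote the Euclidean or Frobenius norm. We test
$$H_0:P=Q\qquad\text{against}\qquad H_1:\|D\|/d\ge\epsilon. \tag{1}$$

### 2.2 Hypothesis testing and risk

Tests may be randomized. The risk of a test over a model $\mathcal M$ is the sum of its worst-case Type I and Type II errors for $P,Q\in\mathcal M$. The critical radius $\epsilon_{\mathcal M}$ is the infimum of those $\epsilon$ for which some test has risk at most $1/3$.

### 2.3 Pairwise-comparison models

A matrix $M$ is MST if, in some ordering of the items, $M_{il}\ge\min\{M_{ij},M_{jl}\}$ whenever $i<j<l$. It is SST if its rows $M_i$ are totally ordered coordinatewise. Its columns are then ordered in reverse.

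The score of item $i$ is $u_i(M)=d^{-1}\sum_jM_{ij}$. Under SST,
$$\|M_i-M_{i'}\|_1=d\,|u_i(M)-u_{i'}(M)|. \tag{2}$$

Throughout, $L=\log d$, and $d$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may vary between uses.

## 3 Main results

### 3.1 Tests and guarantees

Let $\Pi_V$ denote orthogonal projection onto a subspace $V\subseteq\mathbb R^{d\times d}$. For a finite family $\mathcal V$ of subspaces with largest dimension $r$, put
$$\eta(\mathcal V)=4(\sqrt{rH}+H),\qquad H=\log(400|\mathcal V|).$$

> **Algorithm 1 (fixed design).**
> 1. Let $\mathcal V_0=\{\mathbb R^{d\times d}\}$. From rounds 1–3, construct the families $\mathcal V_1,\mathcal V_2,\mathcal V_3$ defined in Sections 4.2.1–4.2.3.
> 2. Reject if $\langle\Pi_V(X^4-Y^4),\Pi_V(X^5-Y^5)\rangle>\eta(\mathcal V_s)$ for some $s$ and some $V\in\mathcal V_s$.

**Theorem 1.** *Consider problem (1) under SST, in the fixed design with $k\ge5$. Algorithm 1 has risk at most $1/3$ whenever*
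$$\epsilon^2\ge\frac1{d(\log d)^{1/35}}.$$

Together with Theorem 1 of Rastogi et al., this gives
$$\epsilon^2_{\rm SST}\le\frac{C}{d\max\{k,(\log d)^{1/35}\}}\qquad(k\ge5).$$
By contrast, their Theorem 3 states that $\epsilon^2_{\rm MST}\ge c/(kd)$.

**Proof sketch for Theorem 1.** Grouping the items by estimated score divides the matrices into blocks. On blocks of small oscillation, a row is well approximated by a trigonometric polynomial in its score. Deconvolution detects such a signal at a resolution finer than the error in any individual score. Blocks of large oscillation cover a vanishing fraction of the entries. We locate those that matter, and a chi-square test restricted to them has a lower threshold. A separate scan handles exceptional items.

Our second test is designed for sparse data.

> **Algorithm 2 (Poisson design).** Set $J=\lfloor L/(24\log(d/N))\rfloor$ and $r=2J+2$.
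> 1. Assign each comparison independently and uniformly to one of $r$ parts.
> 2. For $M\in\{P,Q\}$, let $A^{M,t}_{ij}$ be $r/\mu$ times the wins minus the losses of $i$ against $j$ in part $t$ of that population. Put $\hat s^{M,t}_i=d^{-1}\sum_jA^{M,t}_{ij}$ and $\hat D^t=(A^{P,t}-A^{Q,t})/2$.
> 3. Reject if $T>36^{-J}/2$, where
> $$T=\frac1{d^3}\sum_{M\in\{P,Q\}}\sum_{a=0}^J\Big\langle\sum_i\hat D^1_i\prod_{t=1}^a\hat s_i^{M,2t+1},\ \sum_i\hat D^2_i\prod_{t=1}^a\hat s_i^{M,2t+2}\Big\rangle.$$

The algorithm uses $O(N+d\log d)$ arithmetic operations in expectation.

**Theorem 2.** *Consider problem (1) under SST, in the Poisson design with $1\le N\le d/\log d$. Algorithm 2 has risk at most $1/3$ whenever $\epsilon^2\ge C\log(d/N)/\log d$.*

### 3.2 Converse results and the role of modeling assumptions

**Lower bound for sparse data.** Theorem 2 is sharp, and it fails under MST.

**Theorem 3.** *In the Poisson design with $1\le N\le d/\log d$,*
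$$\epsilon_{\rm SST}^2\ge c\,\frac{\log(d/N)}{\log d}\qquad\text{and}\qquad\epsilon_{\rm MST}^2\ge c.$$

Hence, for small fixed $\epsilon$, the sample complexity under SST is $d^{1-\Theta(\epsilon^2)}$.

**Computational lower bound.** The planted clique conjecture concerns distinguishing $G(d,1/2)$ from the same graph with a random clique of size $\kappa=o(\sqrt d)$ added. It states that the total error of every randomized polynomial-time algorithm has limit inferior at least one.

**Proposition 4.** *Assume this conjecture, fix $k\ge1$, and let $\epsilon^2=o(1/d)$. No polynomial-time test has risk at most $1/3$ under SST for all large $d$.*

This is a routine extension of Theorem 6 of Rastogi et al., which treats $k=1$. Theorem 1 shows that for $k\ge5$ the barrier is computational rather than statistical.

## 4 Proofs

Auxiliary notation is local to each of Sections 4.2–4.5.

### 4.1 Preliminaries

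We use Jackson's kernel (DeVore and Lorentz, 1993, Chapter 7). For each $J\ge1$ there is an even trigonometric polynomial of degree at most $J$ that is a probability density on $[-\pi,\pi]$ with first absolute moment at most $C_1/J$. Here $C_1\ge1$ is absolute.

We call the convolution of a $2\pi$-periodic, vector-valued function $f$ with this kernel its *Jackson mean*. It takes values in the convex hull of the values of $f$. If $f$ is $A$-Lipschitz in some norm, its Jackson mean is uniformly within $C_1A/J$ of $f$ in that norm.

**Lemma 5.** *Let $A,A'$ be two distinct rounds of $X$, of $Y$, or of $X-Y$, with common mean $M$. For a fixed family $\mathcal V$, with probability at least $0.99$,*
$$\big|\langle\Pi_VA,\Pi_VA'\rangle-\|\Pi_VM\|^2\big|\le\tfrac12\|\Pi_VM\|^2+\eta(\mathcal V)\quad\text{for all }V\in\mathcal V. \tag{3}$$

*Proof.* Put $\xi=A-M$, $\xi'=A'-M$ and $\Pi=\Pi_V$. Hoeffding's lemma gives $\mathbb Ee^{\langle W,\xi\rangle}\le e^{\|W\|^2/2}$ for every matrix $W$. So, except with probability $2e^{-H}$,
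$$|\langle\Pi M,\xi+\xi'\rangle|\le2\sqrt H\|\Pi M\|\le\tfrac12\|\Pi M\|^2+2H.$$
For a standard Gaussian matrix $\gamma$ and $|s|\le1/2$,
$$\mathbb Ee^{s\langle\xi,\Pi\xi'\rangle}\le\mathbb Ee^{s^2\|\Pi\xi'\|^2/2}=\mathbb Ee^{s\langle\gamma,\Pi\xi'\rangle}\le(1-s^2)^{-r/2}\le e^{rs^2}.$$
Hence $|\langle\xi,\Pi\xi'\rangle|\le2\sqrt{rH}+2H$ except with probability $2e^{-H}$. A union bound over $V$ finishes the proof. ∎

### 4.2 Proof of Theorem 1

Say that $\mathcal V$ *exposes* $D$ if $\|\Pi_VD\|^2>4\eta(\mathcal V)$ for some $V\in\mathcal V$. Apply Lemma 5 conditionally on rounds 1–3. The Type I error is at most $0.04$. If one of the four families exposes $D$, the test rejects with probability at least $0.99$.

Set
$$\rho=L^{1/34},\qquad\sigma=\frac{\rho^3}{\sqrt d},\qquad\tau_0=\frac{\rho^5}{\sqrt d},\qquad\tau=\frac{\rho^{16}}{\sqrt d},$$
$$\ell=\lceil10\log_2L\rceil,\qquad\theta=2^{-\ell},\qquad J=\lfloor\sigma\sqrt{dL}/5\rfloor.$$
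Write $u_i=u_i(P)$, $v_i=u_i(Q)$ and $\hat u_i=u_i(X^1)$. The *groups* are the nonempty sets $B_g=\{i:\lfloor\hat u_i/\sigma\rfloor=g\}$. There are $G\le2/\sigma$ of them.

Call $X^1$ *typical* if $\max_i|\hat u_i-u_i|\le\sqrt{L/d}$ and at most $\theta d/2$ items have $|\hat u_i-u_i|>\sigma$. By the inequalities of Hoeffding and Markov, this fails with probability at most $2/d+4e^{-2\rho^6}/\theta=o(1)$.

Put $n_g=|B_g|+d^{1/4}$, so that $\sum_gn_g\le2d$. With $\imath=\sqrt{-1}$, define a seminorm on $\mathbb C^d$ and vectors $e_m$ by
$$\mathcal N(z)^2=\sum_g\frac1{n_g}\Big\|\sum_{i\in B_g}z_iD_i\Big\|^2,\qquad e_m(i)=e^{\imath mu_i/(2\sigma)}.$$

**Lemma 6.** *The family $\mathcal V_1$ exposes $D$ with probability $1-o(1)$ unless*
$$\sum_{i\in O}\|D_i\|^2\le d/L\quad\text{for every }O\subseteq[d]\text{ with }|O|\le13\theta d. \tag{4}$$

**Lemma 7.** *Fix a typical $X^1$ and suppose $\|D\|^2\le dL$. The family $\mathcal V_2$ exposes $D$ with probability $1-o(1)$ unless*
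$$\mathcal N(e_m)^2\le d^{0.9}\quad\text{for all }|m|\le J. \tag{5}$$

**Lemma 8.** *The family $\mathcal V_3$ consists of one subspace $V$, and $\eta(\mathcal V_3)\le Cd/\rho$. Fix a typical $X^1$ and suppose (4) and (5) hold. Then $\|D-\Pi_VD\|^2\le C\ell^3d/\rho$ with probability at least $0.96$.*

All $o(1)$ terms are uniform in $P,Q$. Suppose $\|D\|^2\ge dL^{-1/35}$ and $X^1$ is typical. If $\|D\|^2>dL$, then $\mathcal V_0$ exposes $D$, because $\eta(\mathcal V_0)\le Cd$. Otherwise, if (4) or (5) fails, Lemma 6 or 7 applies. In the remaining case, Lemma 8 shows that $\mathcal V_3$ exposes $D$ with probability at least $0.96$, since $\ell^3/\rho=o(L^{-1/35})$. The risk is therefore at most $0.09+o(1)$. ∎

#### 4.2.1 Proof of Lemma 6

Put $a=\lfloor13\theta d\rfloor$ and $\zeta=1/(100L)$, and fix a set $O$ of $a$ rows.

*Dictionaries.* The columns of an SST matrix, restricted to $O$, form a chain in $[0,1]^O$. Choose a maximal $\sqrt\zeta$-separated subchain $b^1\le\dots\le b^s$. Its increments are nonnegative, so
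$$\|b^t-b^{t'}\|^2\ge\zeta|t-t'|,\qquad s\le1+a/\zeta\le d. \tag{6}$$

Order $O$ so that every column is monotone, and put $q=\zeta/(6L)$. The *signature* of a vector $b$ is the list of integers $\lfloor q^{-1}\sum_{i\in U}b_i\rfloor$, where $U$ runs over the at most $2a$ dyadic intervals in $O$. Two monotone vectors in $[0,1]^O$ with the same signature have prefix sums within $2Lq$ of each other. Their difference has total variation at most 2, so summation by parts bounds their squared distance by $6Lq=\zeta$.

Fix one monotone representative of each attainable signature. Replacing each $b^t$ by its representative $c^t$ gives a *dictionary*. Every restricted column $j$ lies within $2\sqrt\zeta$ of some $c^{t(j)}$.

Signatures increase coordinatewise along the chain, and their entries sum to at most $2La/q$. The sequence of signatures is thus encoded by $O(aL^3)$ symbols, each of which increments one coordinate or marks the end of a vector. Counting also the orderings of $O$, at most $\exp(CaL^4)$ dictionaries arise from all SST matrices.

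*The family.* Take any $O$ of size $a$ and any two dictionaries. For each column $j$, find the index of the element of the first dictionary nearest to $X^2_{O,j}$. Do the same with the second dictionary and $Y^2_{O,j}$. Let $V$ consist of the matrices supported on rows $O$ whose $j$th column lies in the span of the elements within $L^3$ positions of these indices, for every $j$. These subspaces form $\mathcal V_1$. We have $r\le CdL^3$ and $H\le C\theta dL^4$, so $\eta(\mathcal V_1)\le CdL^{-3/2}$.

*Power.* Let $O$ be a set of size $a$ violating (4), and take the dictionaries of $P$ and $Q$. By Hoeffding's inequality, with probability $1-o(1)$,
$$|\langle X^2_{O,j}-P_{O,j},\,c^t-c^{t(j)}\rangle|\le3\sqrt L\,\|c^t-c^{t(j)}\|\quad\text{for all }j,t.$$
The fitted index $\hat t$ satisfies
$$\|c^{\hat t}-c^{t(j)}\|^2\le2\langle X^2_{O,j}-c^{t(j)},\,c^{\hat t}-c^{t(j)}\rangle.$$
Hence $\|c^{\hat t}-c^{t(j)}\|\le4\sqrt\zeta+6\sqrt L$, and (6) gives $|\hat t-t(j)|\le49L/\zeta\le L^3$. The same holds for $Q$.

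So $V$ contains a matrix within squared distance $16\zeta d$ of the restriction of $D$ to rows $O$. Therefore $\|\Pi_VD\|^2\ge0.84\,d/L>4\eta(\mathcal V_1)$. ∎

#### 4.2.2 Proof of Lemma 7

*The family.* Let $\tilde X$ equal $X^2$ on and above the diagonal and $X^3$ below it, so that its entries are independent. For $|m|\le J$, put $t=m/(2\sigma)$ and
$$\hat e_m(i)=\prod_j(1+\imath t\tilde X_{ij}/d).$$
Since $t^2\le dL/100$, we have $|\hat e_m(i)|^2\le d^{0.01}$.

Let $V_m$ consist of the matrices each of whose columns, on each group, is a linear combination of the real and imaginary parts of $\hat e_m$. Its dimension is at most $2Gd$. Thus $\mathcal V_2=\{V_m:|m|\le J\}$ has $\eta(\mathcal V_2)\le CLd^{3/4}$.

*Power.* Let $\psi(p)=\log(1+\imath tp/d)-\imath tp/d$. Then
$$\mathbb E\hat e_m(i)=e_m(i)\exp\Big(\sum_j\psi(P_{ij})\Big).$$
On $[0,1]$ we have $\operatorname{Re}\psi\ge0$ and $|\psi'|\le L/d$. Scores within a group differ by at most $3\sqrt{L/d}$. By (2), there are therefore numbers $\kappa_g$ with $|\kappa_g|\ge1$ such that $z_i=\hat e_m(i)/\kappa_g$, for $i\in B_g$, satisfies
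$$\|\mathbb Ez-e_m\|_\infty\le CL^{3/2}/\sqrt d.$$

Cauchy–Schwarz gives $\mathcal N(w)\le\|w\|_\infty\|D\|$ for every $w$, so $\mathcal N(\mathbb Ez-e_m)\le CL^2$. The $z_i$ are independent and $n_g\ge d^{1/4}$, so
$$\mathbb E\,\mathcal N(z-\mathbb Ez)^2\le d^{0.01-0.25}\|D\|^2\le Ld^{0.76}.$$
If $m$ violates (5), it follows that $\mathcal N(\hat e_m)^2\ge\mathcal N(z)^2\ge d^{0.9}/2$ with probability $1-o(1)$. Cauchy–Schwarz within each group and column then gives
$$\|\Pi_{V_m}D\|^2\ge d^{-0.01}\mathcal N(\hat e_m)^2\ge d^{0.89}/2>4\eta(\mathcal V_2).\qquad∎$$

#### 4.2.3 Proof of Lemma 8

**Step 1: the family.** Call item $i$ *regular* for an SST matrix $M$ if $|u_i(M)-\hat u_i|\le2\sigma$. Call $M$ *admissible* if at most $\theta d$ items are irregular. Define
$$a_{gh}(M)=\max_{i,i'\in B_g\text{ regular}}\frac1{|B_h|}\sum_{j\in B_h}|M_{ij}-M_{i'j}|,\qquad\omega_{gh}=a_{gh}+a_{hg},$$
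where an empty maximum is zero. The highest and lowest regular rows of $B_g$ attain the maximum for every $h$, and their scores differ by at most $5\sigma$. So (2) gives
$$\sum_{g,h}|B_g||B_h|\,\omega_{gh}(M)\le10\sigma d^2. \tag{7}$$

Write $\chi_A=\mathbf 1_A/\sqrt{|A|}$, with $\chi_\emptyset=0$. Let $\mathcal U\subset\mathbb R^G$ consist of zero and a $1/2$-net of the unit sphere of each coordinate subspace, chosen so that $|\mathcal U|\le6^G$. Given $S\subseteq I\subseteq[d]$ with $|I|\ge(1-9\theta)d$, and vectors $w_g\in\mathcal U$, form the subspace
$$\Big\{\sum_gx_g\Big(\sum_hw_{gh}\chi_{S\cap B_h}\Big)^{\!\top}:\ x_g\text{ is supported on }I\cap B_g\text{ and sums to zero}\Big\}.$$
Its dimension is at most $d$.

Let $\mathcal W_1$ collect these subspaces with $S=I$, and let $\mathcal W_2$ collect those with $|S|\le d/\rho^2$. Their log-cardinalities are $O(G^2+\theta\ell d)=O(d/\rho^6)$ and $O(\ell d/\rho^2)$ respectively. Hence
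$$\eta(\mathcal W_1)\le Cd/\rho^3,\qquad\eta(\mathcal W_2)\le C\ell d/\rho. \tag{8}$$

Choose any admissible $P'$ for which (3) holds for both families, with $M=P'$ and $(A,A')=(X^2,X^3)$. Choose $Q'$ in the same way from $Y^2,Y^3$. Call the block $B_g\times B_h$ *marked* if $\omega_{gh}(P')$ or $\omega_{gh}(Q')$ exceeds $\tau_0$. If $P'$ or $Q'$ does not exist, mark nothing.

Let $V$ be the space of matrices supported on marked blocks, and put $\mathcal V_3=\{V\}$. By (7), $\dim V\le20d^2/\rho^2$. Thus $\eta(\mathcal V_3)\le Cd/\rho$.

**Step 2: removing exceptional items.** By skew-symmetry of $D$ and (5),
$$d^2\sum_j(u_j-v_j)^2=\Big\|\sum_iD_i\Big\|^2\le2d\,\mathcal N(e_0)^2\le2d^{1.9}.$$
So at most $2d^{0.94}$ items have $|u_i-v_i|>d^{-0.52}$. In particular, both $P$ and $Q$ are admissible. By Lemma 5, with probability at least $0.96$ they satisfy the conditions imposed on $P'$ and $Q'$, which therefore exist. We work on this event, and the rest of the proof is deterministic.

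Remove items from each group as follows.

1. Remove those that are irregular for one of $P,Q,P',Q'$, or have $|u_i-v_i|>d^{-0.52}$.
2. Remove fewer than $1/\theta$ more, so that the number remaining is a multiple of $1/\theta$.
3. If fewer than $n_g/2$ remain, remove them all.

Let $I_g$ be what remains and put $I=\bigcup_gI_g$. The first two operations remove at most $(4+o(1))\theta d$ items. The third at most doubles this number and adds $Gd^{1/4}$. Hence $|I|\ge(1-9\theta)d$. From now on, $g$ and $h$ index groups with nonempty remainder.

For each of the four matrices $M$ and every $j\in I_h$,
$$\operatorname*{avg}_{i,i'\in I_g}|M_{ij}-M_{i'j}|\le4\omega_{gh}(M). \tag{9}$$
To see this, apply the triangle inequality through $M_{ij'}$ and $M_{i'j'}$, and average also over $j'\in I_h$. Since at least half of each group remains, the three terms contribute at most $2a_{hg}$, $2a_{gh}$ and $2a_{hg}$.

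For each $M\in\{P,Q\}$, sort $I_g$ by increasing rows of $M$. Cut it into $2\ell$ consecutive *classes* $A_{g1},\dots,A_{g,2\ell}$ with relative sizes
$$\theta,\ \theta,\ 2\theta,\ \dots,\ \tfrac14,\ \tfrac14,\ \dots,\ 2\theta,\ \theta,\ \theta.$$
Let $K_g\subseteq I_g$ consist of the items that avoid the first and last classes for both matrices. Put $K=\bigcup_gK_g$ and $O=[d]\setminus K$. Then $|K_g|\ge n_g/3$ and $|O|\le13\theta d$.

Let $\bar M_g$ denote the mean of the rows $M_i$ over $K_g$, and define
$$\mathcal E_{gh}=\sum_{i\in K_g,\,j\in K_h}(D_{ij}-\bar D_{gj})^2.$$
By (4), the entries with a row or column in $O$ contribute at most $2d/L$ to $\|D\|^2$. By (4) and (5),
$$\sum_g|K_g|\|\bar D_g\|^2\le3\mathcal N(\mathbf 1_K)^2\le6\mathcal N(e_0)^2+6\mathcal N(\mathbf 1_O)^2\le Cd/L.$$
It therefore suffices to bound the sum of $\mathcal E_{gh}$ over unmarked blocks by $C\ell^3d/\rho$.

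**Step 3: light blocks.** Call $(g,h)$ *light* if $\omega_{gh}(P)\le\tau$ and $\omega_{gh}(Q)\le\tau$. Let $U_g$ be the union of the $K_h$ with $(g,h)$ light. For $M\in\{P,Q\}$ and $i\in K_g$, let $E^M_i$ equal $M_i-\bar M_g$ on $U_g$ and zero elsewhere. Put $E_i=E^P_i-E^Q_i$. The sum of $\mathcal E_{gh}$ over light blocks is $\sum_{i\in K}\|E_i\|^2$.

Suppose $i\in K_g$ lies in an $M$-class of relative size $x_i$. At least a fraction $x_i$ of $I_g$ lies on each side of $i$. For $j\in U_g$, (9) then shows that $M_{ij}$ is within $4\tau/x_i$ of the mean of column $j$ over $I_g$. The average of $1/x_i$ over $K_g$ is at most $3\ell$, so
$$\|E_i^M\|_\infty\le4\tau(1/x_i+3\ell).$$
Also $\|E_i^M\|_1\le5\sigma d$ by (2). Consequently,
$$\sum_{i\in K}\|E_i\|_\infty\le C\ell\tau d,\qquad\|E_i^M\|^2\le C\rho^{19}/\theta. \tag{10}$$

For fixed $g$, the points $u_i/(2\sigma)$ and $v_i/(2\sigma)$ with $i\in K_g$ all lie in one interval of length $\pi$. On this interval, interpolate $u_i(M)/(2\sigma)\mapsto E_i^M$ linearly, with constant extension beyond the extreme points. Then extend by reflection to a $2\pi$-periodic function $f_g^M$. By (2), this function is well defined and $2\sigma d$-Lipschitz in $\|\cdot\|_1$.

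Let $f_g$ be the degree-$J$ Jackson mean of $f_g^P-f_g^Q$. For $i\in K_g$,
$$\|f_g(u_i/(2\sigma))-E_i\|_1\le C\sigma d/J+d|u_i-v_i|\le C\sqrt{d/L}.$$
Subtract a constant from $f_g$ so that the vectors $F_i=f_g(u_i/(2\sigma))$ sum to zero over $K_g$. Since the $E_i$ also sum to zero, we still have $\|F_i-E_i\|_1\le C\sqrt{d/L}$. Define $F_i$ by the same formula on all of $B_g$, and put $F_i=0$ on groups that were removed entirely.

By (10), the values and the Fourier coefficients of $f_g$ have squared norm at most $C\rho^{19}/\theta$. Expanding in frequencies and applying Cauchy–Schwarz with (5) gives
$$|\langle D,F\rangle|\le(2J+1)\,d^{0.45}\,(Cd\rho^{19}/\theta)^{1/2}\le d^{0.96}.$$
By (4),
$$\Big|\sum_{i\in O}\langle D_i,F_i\rangle\Big|\le(d/L)^{1/2}(Cd\rho^{19})^{1/2}\le Cd/\rho.$$
On $K_g$, the $F_i$ are supported on $U_g$ and sum to zero. Hence
$$\sum_{i\in K}\langle D_i,F_i\rangle=\sum_{i\in K}\langle E_i,F_i\rangle\ge\sum_{i\in K}\|E_i\|^2-C\ell\tau d\sqrt{d/L}.$$
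Since $\tau\sqrt{d/L}=1/\rho$, the last three displays show that light blocks contribute at most $C\ell d/\rho$.

**Step 4: the remaining blocks.** Let $\mathcal H$ be the set of pairs $(g,h)$ that are neither light nor marked. This set is symmetric, and (7) gives
$$\sum_{\mathcal H}|B_g||B_h|\le20\sigma d^2/\tau.$$

For a set $S\subseteq I$ meeting every $I_h$, let $z_{gh}(M,S)$ be the vector $M\chi_{S\cap B_h}$ restricted to $I_g$ and centered. Let $Z_g(M,S)$ have these vectors as its columns, over those $h$ with $(g,h)\in\mathcal H$. Put
$$\Lambda(M,S)=\sum_g\|Z_g(M,S)\|_{\rm op}^2.$$

Fix $M\in\{P,Q\}$, and let $M'$ be the corresponding fitted matrix. Writing a variance in terms of pairwise differences and using (9),
$$\|z_{gh}(M',S)\|^2=\frac{|I_g|}2\operatorname*{avg}_{i,i'\in I_g}\frac{\big(\sum_{j\in S\cap B_h}(M'_{ij}-M'_{i'j})\big)^2}{|S\cap B_h|}\le\frac{|I_g|}2\,|B_h|\,a_{gh}(M')\cdot4\omega_{gh}(M').$$
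Blocks in $\mathcal H$ are unmarked, so
$$\Lambda(M',S)\le40\tau_0^2\sigma d^2/\tau=40d/\rho^3.$$

Both $M$ and $M'$ satisfy (3) with the same data. Thus
$$\|\Pi_WM\|^2\le3\|\Pi_WM'\|^2+4\eta(\mathcal W_s)\qquad(W\in\mathcal W_s,\ s=1,2).$$
If each $w_g$ is supported on $\{h:(g,h)\in\mathcal H\}$, then $\|\Pi_WM\|^2=\sum_g\|Z_g(M,S)w_g\|^2$, and likewise for $M'$. The maximum of this sum over the nets lies between $\Lambda/4$ and $\Lambda$. With (8), we obtain
$$\Lambda(M,I)\le Cd/\rho^3,\qquad\Lambda(M,S)\le C\ell d/\rho\quad\text{if }|S|\le d/\rho^2. \tag{11}$$

Let $S_b=\bigcup_hA_{hb}$ be the union of the $b$th classes of $M$. We claim that
$$\Lambda(M,S_b)\le C\ell d/\rho\quad\text{for every }b. \tag{12}$$
If class $b$ has relative size at most $\rho^{-2}$, this is (11). Otherwise, take two rows $i,i'\in I_g$ with $M_i\ge M_{i'}$. For every $h$, the difference between coordinates $i$ and $i'$ of $z_{gh}(M,S_b)$ lies between zero and $\rho$ times the corresponding difference for $z_{gh}(M,I)$. The pairwise formula for the variance gives
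$$\|Z_g(M,S_b)w\|\le\rho\,\big\|Z_g(M,I)\,|w|\big\|$$
for every $w$, where $|w|$ is taken coordinatewise. So $\Lambda(M,S_b)\le\rho^2\Lambda(M,I)$, which proves (12).

Now fix $(g,h)\in\mathcal H$. Let $m_{ab}$, $m_b$ and $m$ be the means of $M$ on $A_{ga}\times A_{hb}$, $I_g\times A_{hb}$ and $I_g\times I_h$. An entry in an interior cell $(a,b)$ lies between $m_{a-1,b+1}$ and $m_{a+1,b-1}$. The sizes of adjacent classes differ by a factor of at most 2. Therefore
$$\begin{aligned}\sum_{K_g\times K_h}(M_{ij}-m)^2&\le8\sum_{a,b}|A_{ga}||A_{hb}|(m_{ab}-m)^2\\&=8\sum_{a,b}|A_{ga}||A_{hb}|(m_{ab}-m_b)^2+8\sum_b|I_g||A_{hb}|(m_b-m)^2\\&=8\sum_{a,b}\langle\chi_{A_{ga}},z_{gh}(M,S_b)\rangle^2+8\sum_b\langle\chi_{A_{hb}},z_{hg}(M,I)\rangle^2.\end{aligned}$$
The last line uses $M_{ij}=1-M_{ji}$. Summed over the symmetric set $\mathcal H$, the right side is at most
$$16\ell\sum_b\Lambda(M,S_b)+16\ell\,\Lambda(M,I)\le C\ell^3d/\rho.$$

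Centering each column of a block leaves no larger a sum of squares than subtracting one constant. Applying the last bound to $P$ and to $Q$ therefore gives $\sum_{\mathcal H}\mathcal E_{gh}\le C\ell^3d/\rho$. Together with Steps 2 and 3, this proves the lemma. ∎

### 4.3 Proof of Theorem 2

If $J=0$, the alternative is empty once $C\ge24$. Assume $J\ge1$. For $C$ large enough, the alternative implies $\|D\|^2\ge16C_1d^2/J$.

**Expectation.** Put $s_i^M=2u_i(M)-1$. The $r$ parts are independent by Poisson splitting, so
$$\mathbb ET=d^{-3}\sum_{M}\sum_{a=0}^J\Big\|\sum_i(s_i^M)^aD_i\Big\|^2.$$
This vanishes under the null.

Interpolate $s_i^M\mapsto M_i$ linearly, with constant extension, to a function $f:[-1,1]\to[0,1]^d$. By (2), $f(\cos\phi)$ is $d$-Lipschitz in $\|\cdot\|_1$. Its Jackson mean is even, so it equals $\sum_{a\le J}c_as^a$ with $s=\cos\phi$ and $c_a\in\mathbb R^d$.

The cosine coefficients of the Jackson mean have sup-norm at most 2. The absolute coefficients of the $m$th Chebyshev polynomial sum to at most $3^m$. Hence $\sum_a\|c_a\|_\infty\le3^{J+1}$.

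Let $\tilde M_i=\sum_ac_a(s_i^M)^a$. Its entries lie in $[0,1]$, so
$$\|\tilde M_i-M_i\|^2\le\|\tilde M_i-M_i\|_1\le C_1d/J.$$
Under the alternative, this gives $\|\tilde P-\tilde Q-D\|\le\|D\|/2$. By Cauchy–Schwarz,
$$8d^2/J\le\|D\|^2/2\le\langle D,\tilde P-\tilde Q\rangle\le2\cdot3^{J+1}d^2\sqrt{\mathbb ET}.$$
Thus $\mathbb ET\ge36^{-J}$.

**Variance.** Consider the tree in which a central vertex has two neighbors, each carrying $a$ leaves. Each of the $r$ summands of $T$ is an average, over all maps from the vertices of such a tree to $[d]$, of a product of one matrix entry per edge. Different edges use independent matrices. Within a matrix, entries on different unordered pairs are independent and have variance at most $r/\mu$. All means lie in $[-1,1]$.

Write each matrix as its mean plus noise, and expand the product. The terms indexed by different sets of noisy edges are uncorrelated. Consider a set of $m\ge1$ noisy edges. Two vertex maps contribute to its second moment only if they send each of these edges to the same unordered pair. The edges touch at least $m+1$ vertices, so this holds for a fraction at most $2^md^{-m-1}$ of all pairs of maps.

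Summing over edge sets, each summand has variance at most
$$\frac1d\Big(1+\frac{2r}{\mu d}\Big)^r\le\frac1d\Big(\frac dN\Big)^{8J}\le d^{-2/3}.$$
Here we used $r\le4J\le d/(6N)$. The standard deviation of $T$ is therefore at most $rd^{-1/3}$. This is at most $36^{-J}/10$, because $10r\,36^J\le e^{8J}\le d^{1/3}$. By Chebyshev's inequality, each error probability is at most $1/25$. ∎

### 4.4 Proof of Theorem 3

Let $\nu$ be the uniform distribution on $[-1,1]$. A kernel $F$ acts on functions by $Fp(x)=\int F(x,y)p(y)\,d\nu(y)$.

**Lemma 9.** *For every integer $n\ge4$ there are skew-symmetric kernels $F,R:[-1,1]^2\to[-1,1]$ with the following properties.*

1. *Both $F$ and $F+R$ are nondecreasing in the first argument.*
2. *$F$ maps polynomials to polynomials and raises the degree by at most one.*
3. *$Rp=0$ for every polynomial $p$ of degree at most $n$.*
4. *$\iint R^2\,d\nu\,d\nu\ge c/n$.*

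Put $\lambda=\mu d=2N/(d-1)$ and $n=\lceil4L/\log(1/\lambda)\rceil$. Then $\lambda=o(1)$ and $4\le n\le CL/\log(d/N)$.

Consider the multigraph of all comparisons in both populations. Its expected number of cycles, including double edges, is at most $\sum_{m\ge2}(2\lambda)^m=o(1)$. By Cayley's formula, its expected number of subtrees with $n+1$ edges is at most
$$d(2e\lambda)^{n+1}\le d\lambda^{n/2}\le1/d.$$
So with probability $1-o(1)$ it is a forest whose components have at most $n$ edges.

**SST.** Draw $x_1,\dots,x_d$ independently from $\nu$, and set $P_{ij}=\frac12+\frac14F(x_i,x_j)$. Under the null let $Q=P$. Under the alternative let $Q_{ij}=P_{ij}+\frac14R(x_i,x_j)$. All these matrices are SST by property 1.

Let $\gamma=\iint R^2\,d\nu\,d\nu$. Under the alternative, $\|D\|^2$ has mean $d(d-1)\gamma/16$ and variance at most $Cd^3\gamma$. Since $d\gamma\to\infty$, we have $\|D\|^2\ge cd^2/n$ with probability $1-o(1)$.

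Condition on a forest as above, and code the outcomes as $\pm1$. Their joint law is determined by the expected products over subsets of edges. Each such moment is an integral over a subforest. Under the null every edge carries $F/2$. Under the alternative, edges from the second population carry $(F+R)/2$ instead.

Expand the latter product, and consider a term containing $R$. Root its components and choose an $R$-edge with no $R$-edge below it. By property 2, integrating out the subtree below that edge gives a polynomial of degree at most $n$ in its lower endpoint. By property 3, the term vanishes.

The two conditional laws are therefore identical, and the two mixtures are at total variation distance $o(1)$. Every test has risk at least $1-o(1)$ at $\epsilon^2=c/n$.

**MST.** Split the items into nearly equal sets $A$ and $B$, with all probabilities inside each set equal to $1/2$. On $A\times B$ let $P_{ij}=3/4$. Under the alternative, let the $Q_{ij}$ on $A\times B$ be independent and uniform on $\{1/2,1\}$.

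Order $A$ before $B$. For $i<j<l$, one of the pairs $(i,j)$ and $(j,l)$ lies inside a single set, so all these matrices are MST. Moreover $\|D\|^2=|A||B|/8$. On a forest no pair is repeated, so the outcomes have the same law as when $Q=P$. ∎

#### 4.4.1 Proof of Lemma 9

Write $x=\cos\alpha$ and $y=\cos\beta$ with $\alpha,\beta\in[0,\pi]$, and put $\Delta=1/n+|\alpha-\beta|$.

**The kernel $F$.** Let $b=1-1/n$. The Poisson kernel
$$\kappa(z,w)=\frac{1-b^2}{\|z-bw\|^3}$$
is a symmetric Markov kernel with respect to the uniform distribution on the unit sphere in $\mathbb R^3$. It multiplies spherical harmonics of degree $m$ by $b^m$ (Stein and Weiss, 1971, Chapter IV).

Let $K(x,y)$ be its average over longitudes, for points at heights $x$ and $y$. The height of a uniform point has law $\nu$. So $K$ is a symmetric Markov kernel with the Legendre polynomials as eigenfunctions, and it preserves degrees.

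It also preserves monotonicity. Let $z$ be higher than $z'$, and let $w\mapsto w^*$ be the reflection exchanging them. On the hemisphere nearer to $z$, we have $\kappa(z,w)\ge\kappa(z',w)$ and $w_3\ge w_3^*$. The difference $Kf(z_3)-Kf(z'_3)$ is the integral over that hemisphere of
$$\big(\kappa(z,w)-\kappa(z',w)\big)\big(f(w_3)-f(w_3^*)\big),$$
which is nonnegative when $f$ is nondecreasing.

If two points at heights $x,y$ have longitudes within $\Delta/2$, then $\|z-bw\|\le2\Delta$. Since $1-b^2\ge1/n$, this gives
$$K(x,y)\ge\frac1{16\pi n\Delta^2}. \tag{13}$$

Define
$$F(x,y)=\frac12\int\big[K(x,t)\operatorname{sgn}(t-y)+\operatorname{sgn}(x-t)K(t,y)\big]\,d\nu(t).$$
This kernel is skew-symmetric and bounded by one. The sign kernel raises degrees by at most one, so property 2 holds. The first term of $F$ is nondecreasing in $x$, and the second has $x$-derivative $K(x,y)/2$.

**The kernel $R$.** Put $a_m=n^{-1}(1-|m-3n|/n)_+$ and
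$$W(\alpha,\beta)=\sum_ma_m\big[\sin m\alpha\,\sin(m+1)\beta-\sin(m+1)\alpha\,\sin m\beta\big].$$
Let $R(x,y)=c_0\sin^2\!\alpha\,\sin^2\!\beta\,W(\alpha,\beta)$, where $0<c_0\le1/2$ is chosen below. This kernel is skew-symmetric, and it is bounded by one since $\sum_ma_m=1$.

If $\deg p\le n$, then $p(\cos\beta)\sin^3\beta$ is a sine polynomial of degree at most $n+3$. All frequencies in $W$ exceed $2n$. Orthogonality on $[0,\pi]$ gives property 3.

The product-to-sum identities and Fejér's formula give
$$W=h(\alpha-\beta)\sin\frac{\alpha+\beta}2-h(\alpha+\beta)\sin\frac{\alpha-\beta}2, \tag{14}$$
where
$$h(t)=\sin\big((3n+\tfrac12)t\big)\Big(\frac{\sin(nt/2)}{n\sin(t/2)}\Big)^2.$$
If $\delta$ is the distance from $t$ to $2\pi\mathbb Z$, then $|h(t)|+|h'(t)|/n\le C(1+n\delta)^{-2}$. For both $t=\alpha\pm\beta$, we have $\delta\ge|\alpha-\beta|$. Hence
$$|\partial_xR|\le c_0\big(2|W|+|\partial_\alpha W|\big)\le\frac{Cc_0}{n\Delta^2}.$$
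By (13), a small absolute constant $c_0$ makes this at most $K/2$. Property 1 follows.

Finally, (14) gives $W\ge1/3$ when $\pi/3\le\alpha\le2\pi/3$ and $1/(4n)\le\alpha-\beta\le1/(2n)$. This region has $\nu\otimes\nu$-measure at least $c/n$, and both sines are bounded below on it. This proves property 4. ∎

### 4.5 Proof of Proposition 4

We combine the reduction of Rastogi et al. with graph cloning in the style of Brennan et al. (2019). Split the vertices of the input graph into nearly equal sets $A,B$, and let $q=2^{-1/k}\ge1/2$. Let $P$ equal $q$ on $A\times B$ and $1/2$ inside each set. Simulate the first sample from $P$.

For the second sample, use fair coins inside each set. If $(i,j)\in A\times B$ is an edge, record $k$ wins for $i$. Otherwise, record $k$ independent Bernoulli$(q)$ outcomes conditioned on not all being wins.

Without a clique, this is an exact sample from $P$. With a clique $S$, it is an exact sample from the matrix $Q$ obtained by raising $P$ to one on $(S\cap A)\times(S\cap B)$. This matrix is SST in the order $S\cap A$, $A\setminus S$, $B\setminus S$, $S\cap B$.

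If $\kappa\to\infty$, then $\|P-Q\|^2\ge(1-q)^2\kappa^2/4$ with probability $1-o(1)$. Since $\epsilon d=o(\sqrt d)$, we can choose $\kappa\to\infty$ with $\kappa=o(\sqrt d)$ and $\kappa\ge2\epsilon d/(1-q)$. A polynomial-time test with risk at most $1/3$ would then contradict the conjecture. ∎

## 5 Discussion and open problems

Strong transitivity makes two-sample testing easier than moderate transitivity does, both for sparse data and for any fixed number $k\ge5$ of comparisons per pair. For sparse data our bounds match.

In the fixed design we have not determined the exact rate, and we do not expect the exponent $1/35$ to be sharp. Algorithm 1 is an exhaustive search whose guarantee takes effect only for very large $d$. It uses five independent rounds, so it does not cover $k\le4$, and it gives no improvement once $k$ exceeds $(\log d)^{1/35}$. Theorems 2 and 3 also leave out Poisson designs with $N>d/\log d$. A single rate covering all sampling densities remains to be found.

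## References

- Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Annals of Statistics* 31.
- Brennan, M., Bresler, G. and Huleihel, W. (2019). Universality of computational lower bounds for submatrix detection. *COLT*.
- Chatterjee, S. and Mukherjee, S. (2019). Estimation in tournaments and graphs under monotonicity constraints. *IEEE Transactions on Information Theory* 65.
- Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.
- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
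- Li, W., Wang, D. and Rinaldo, A. (2022). Detecting abrupt changes in sequential pairwise comparison data. arXiv:2205.12431.
- Makur, A. and Singh, J. (2024). Minimax hypothesis testing for the Bradley-Terry-Luce model. arXiv:2410.08360.
- Makur, A. and Singh, J. (2025). Hypothesis testing for generalized Thurstone models. arXiv:2512.02912.
- Mao, C., Pananjady, A. and Wainwright, M. (2020). Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Annals of Statistics* 48.
- Rastogi, C., Balakrishnan, S., Shah, N. and Singh, A. (2022). Two-sample testing on ranked preference data and the role of modeling assumptions. *Journal of Machine Learning Research* 23(225). Theorem numbers refer to arXiv:2006.11909.
- Shah, N., Balakrishnan, S., Guntuboyina, A. and Wainwright, M. (2017). Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Transactions on Information Theory* 63.
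- Stein, E. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press.
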